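# Trajectory-based Safe Control of Monotone Mean-Field Networks: Two Trajectories or Exponentially Many

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much data is needed to certify that an unknown monotone system with $n$ states can be kept safe by control. The initial, safe and input sets are boxes, and the only prior knowledge is monotonicity and possibly a Lipschitz bound. We first observe that the trajectory-based control barrier certificates of Galarza-Jimenez, Zamani and Jafarpour exist only if one open-loop input is safe for every initial state. We then show that, for densely coupled networks, any method that removes this restriction needs exponentially many data. Every monotone network of identical scalar agents with mean-field coupling, a common input and identical constraints obeys a *dichotomy*. Either it is open-loop safe and two infinite trajectories certify it, or $2^{\Omega(n)}$ trajectories are necessary, whatever their lengths and inputs. A finite-horizon version, which counts transitions, holds for heterogeneous Lipschitz systems with few inputs and weak pairwise influence. For a saturated linear network with coupling gain $\lambda$, we determine the exact exponential rate. Two trajectories suffice for $\lambda\le1$, while for $\lambda>1$ the minimum number is $\exp(nE(\lambda)+O(\sqrt n\ln n))$, where $E(\lambda)=\ln\lambda-(1-\ln2)(1-1/\lambda)$.

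**Keywords:** Control Synthesis · Monotone Systems · Barrier Certificates · Data Informativity · Lower Bounds.

## 1 Introduction

Large networks in transportation, energy and biology must often keep each state between a lower and an upper limit, using only a few actuators. Their models are rarely known accurately, so safety guarantees have to come from recorded trajectories. For general Lipschitz systems, deterministic guarantees rely on coverings whose size is exponential in the state dimension [2]. It is therefore important to know which structural properties remove this cost.

Monotonicity [3] is a leading candidate, and the methods that exploit it fall into two groups. *Model-based* methods construct invariant intervals [4], or construct controlled invariant sets from a few trajectories when the safe set is lower closed [5, 6]. *Data-driven* methods use the order to extend recorded transitions to unvisited states. They yield over-approximating models [7], abstractions [8], and neural barrier certificates which, when training succeeds and under assumptions on the partition, need only $O(n)$ simulator queries [9]. Closest to this paper, Galarza-Jimenez, Zamani and Jafarpour [1] build *trajectory-based control barrier certificates* (T-CBCs) from dominance functions. They obtain a feedback controller for a traffic model with both lower and upper constraints from just two trajectories.

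The completeness results in [1] and [9] concern verification, or control with an upper-closed unsafe set. They leave open how far a few trajectories can go in control with two-sided constraints. Exponential lower bounds are known for approximating monotone functions [10] and for learning to control certain linear systems [11, 12]. These concern other tasks, and we know of no lower bound for the synthesis problem of [1].

**Contributions.** We work with box-shaped initial, safe and input sets, and with methods whose only prior knowledge is monotonicity and possibly a Lipschitz bound.

First, we show that a T-CBC exists only when feedback is unnecessary, in the sense that one open-loop input is safe for the whole initial set (Proposition 1).

Second, we show that an approximate form of this restriction binds every method. For Lipschitz systems with $o(n)$ inputs and pairwise influence $O(1/n)$, a certificate built from $2^{o(n)}$ transitions implies that, over any fixed horizon, one open-loop input keeps all but $o(n)$ coordinates within $o(1)$ of their limits (Theorem 1).

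Third, for mean-field networks of identical scalar agents with identical constraints, we prove an exact dichotomy. Either two infinite trajectories suffice, or exponentially many are necessary, even if each is infinitely long (Theorem 2).

Finally, for a saturated linear network we determine the exact exponential rate (Theorem 3). In this family, the method of [1] succeeds for precisely those gains at which any method can succeed with subexponentially many trajectories.

## 2 Notation and Preliminaries

Vectors are ordered componentwise. A *box* is a set $[x,y]=\{z\mid x\le z\le y\}$, and $[i;j]$ is the set of integers from $i$ to $j$. We write $\mathbf 1$ for the all-ones vector and $\mu(x)=\frac1n\sum_jx_j$ for the mean of $x\in\mathbb R^n$. A map is *$L$-Lipschitz* if it is so in the infinity norm, jointly in all its arguments.

### 2.1 Discrete-time Monotone Systems

We consider systems $\mathfrak S=(\mathcal X,\mathcal X_0,\mathcal U,f)$ evolving by $x(t+1)=f(x(t),u(t))$. The map $f:\mathcal X\times\mathcal U\to\mathcal X$ is continuous and *state and input monotone* (SIM), that is, nondecreasing in $(x,u)$. The following assumption holds throughout.

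**Assumption 1 (Box constraints).** The sets $\mathcal X\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^m$ are boxes. The initial set $\mathcal X_0=[\ell_0,h_0]$ lies in a safe box $\mathcal S=[\underline x,\overline x]\subseteq\mathcal X$, and the unsafe set is $\mathcal X_u=\mathcal X\setminus\mathcal S$.

**Definition 1 (Controlled and Open-Loop Safety).** The system is

1. *controlled safe* if, for every $x(0)\in\mathcal X_0$, some input sequence keeps the trajectory in $\mathcal S$ for all time;
2. *open-loop safe* if one input sequence does so for every $x(0)\in\mathcal X_0$.

The first notion is that of [1, Definition 5]. For a given input sequence, the *corner trajectories* $\ell(t)$ and $h(t)$ are those starting at $\ell_0$ and $h_0$. Every trajectory from $\mathcal X_0$ under that input lies between them. Thus the system is open-loop safe exactly when some input keeps both corner trajectories in $\mathcal S$.

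### 2.2 Trajectory-based Control Barrier Certificates

We recall the construction of [1]. Let $\tilde x_1,\dots,\tilde x_N$ be trajectories under nondecreasing feedback laws $\tilde\pi_1,\dots,\tilde\pi_N$. Their dominance functions are

$$\mathbb P_k(x)=\frac1{1+\sup\{t\mid x\le\tilde x_k(t)\}},\qquad \mathbb Q_k(x)=\frac1{1+\sup\{t\mid x\ge\tilde x_k(t)\}},$$

with value $0$ when the supremum is infinite and a fixed value $\alpha>1$ when the set is empty. For $a\in\mathbb R$ and $b_k,c_k\ge0$, put $\mathbb B=a+\sum_k(b_k\mathbb P_k+c_k\mathbb Q_k)$ and

$$\Pi(x)=\{u\in\mathcal U\mid u\le\tilde\pi_k(x)\text{ whenever }b_k>0,\ \ u\ge\tilde\pi_k(x)\text{ whenever }c_k>0\}.$$

The function $\mathbb B$ is a *T-CBC* if $\mathbb B\le0$ on $\mathcal X_0$, $\mathbb B>0$ on $\mathcal X_u$, and $\Pi(x)\ne\emptyset$ wherever $\mathbb B(x)\le0$. By [1, Theorem 4],

$$\mathbb B(f(x,u))\le\mathbb B(x)\qquad\text{for all }u\in\Pi(x).\tag{1}$$

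### 2.3 Problem Formulation

To cover all methods, we allow more general experiments than [1] and fix no certificate template.

**Assumption 2 (Trajectory data).** The data are $N\ge1$ exactly measured trajectories of $\mathfrak S$ with their inputs. The initial states and inputs are arbitrary. The trajectories may be finite or infinite, and need not be safe.

Let $\mathcal D\subseteq\mathcal X\times\mathcal U$ be the set of state–input pairs whose successor was recorded. The next definition follows the data-informativity viewpoint of [13].

**Definition 2 (Informative Data).** A continuous SIM map $\tilde f:\mathcal X\times\mathcal U\to\mathcal X$ is *consistent* if $\tilde f=f$ on $\mathcal D$. The data are *informative* if every consistent map defines a controlled safe system. They are *$L$-informative* if every $L$-Lipschitz consistent map does. The *trajectory complexity* $N^*(\mathfrak S)$ is the least number of trajectories in an informative data set, or $\infty$ if there is none.

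A sound method that knows only monotonicity can declare safety only from informative data, since every consistent map would have produced the same observations. If it also knows a Lipschitz bound $L$, it needs $L$-informative data. This is true even if the experiments are chosen adaptively, or by someone who knows $f$.

**Problem 1 (Data for Safe Control Synthesis).** Determine when few trajectories can be informative for a system that has no T-CBC, and how many are needed otherwise.

## 3 Certified Feedback and Open-Loop Safety

In this section, we identify a restriction built into T-CBCs and then extend it, in approximate form, to arbitrary methods.

### 3.1 Certificates from Dominance Functions

**Proposition 1 (T-CBCs imply open-loop safety).** *If $\mathfrak S$ has a T-CBC, built from any finite number of trajectories, then it is open-loop safe.*

**Proof:** Let $\pi(x)$ be the componentwise maximum of the $\tilde\pi_k(x)$ with $c_k>0$, or the least element of $\mathcal U$ if there are none. Then $\pi$ is nondecreasing, and $\pi(x)\in\Pi(x)$ whenever $\Pi(x)\neq\emptyset$. By (1), the closed-loop trajectories $y(t)$ from $\ell_0$ and $z(t)$ from $h_0$ stay in $\mathcal S$.

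Apply $u(t)=\pi(y(t))$ from any $x(0)\in\mathcal X_0$. If $y(t)\le x(t)\le z(t)$, then $u(t)\le\pi(z(t))$, and hence $y(t+1)\le x(t+1)\le z(t+1)$. By induction, $x(t)\in\mathcal S$ for all $t$. $\blacksquare$

### 3.2 Arbitrary Certificates

One might hope to escape Proposition 1 by combining dominance functions nonlinearly, or by switching between recorded inputs. We show that this cannot help much when each state is only weakly affected by any single other state.

**Assumption 3 (Weak pairwise influence).** We have $\mathcal X=[0,1]^n$ and $\mathcal U=[0,1]^m$, and $f$ is $L$-Lipschitz. For some $\gamma>0$, we have $|f_j(x,u)-f_j(x',u)|\le\gamma$ whenever $x$ and $x'$ differ in a single coordinate $i\ne j$.

The constant $\gamma$ does not restrict the dependence of $f_j$ on $x_j$. Networks coupled through averages have $\gamma=O(1/n)$, even when the total coupling is strong.

**Theorem 1 (Certified feedback is almost open loop).** *Let $\mathfrak S$ satisfy Assumption 3. Suppose that the data are $L$-informative and that the states occurring in $\mathcal D$ are covered by $M$ cubes of side $\delta\in(0,1]$. Let $T\ge1$ and $k$ be integers with*

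$$2^k>2(M+1)(T+1)\lceil1/\delta\rceil^{mT}.\tag{2}$$

*Then there is an input sequence whose corner trajectories have the following property. For each $t\in[0;T]$, all but at most $2k$ coordinates $j$ satisfy*

$$\underline x_j-\varepsilon_t\le\ell_j(t)\le h_j(t)\le\overline x_j+\varepsilon_t,\qquad \varepsilon_t:=(L\delta+k\gamma)\sum_{r=0}^{t-1}L^r .$$

**Proof:** See Appendix A. $\blacksquare$

The amount of data enters only through $\log M$, which gives an exponential lower bound.

**Corollary 1 (Exponentially many transitions).** *Let $\mathfrak S$ satisfy Assumption 3, and let $\varepsilon,\beta\in(0,1]$ and $T\ge1$. Suppose that, under every input sequence, there is a time $t\le T$ at which more than $\beta n$ coordinates have $\ell_j(t)<\underline x_j-\varepsilon$ or $h_j(t)>\overline x_j+\varepsilon$. Put $\Lambda=\sum_{r=0}^TL^r$. Then every $L$-informative data set with $M$ transitions satisfies*

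$$M+1\ge\frac{2^{k-1}}{(T+1)\lceil2\Lambda/\varepsilon\rceil^{mT}},\qquad k=\Big\lfloor\min\Big\{\frac{\beta n}2,\frac{\varepsilon}{2\gamma\Lambda}\Big\}\Big\rfloor .$$

*In particular, $M\ge2^{\Omega(n)}$ if $\gamma=O(1/n)$, $m=o(n)$, and $L,T,\varepsilon,\beta$ are fixed.*

**Proof:** Take $\delta=\varepsilon/(2\Lambda)$ and one cube per transition. Then $\varepsilon_t\le(\delta+k\gamma)\Lambda\le\varepsilon$ and $2k\le\beta n$. The conclusion of Theorem 1 is therefore false, so (2) fails. $\blacksquare$

## 4 Trajectory Complexity of Mean-Field Networks

Corollary 1 counts transitions, so it does not exclude a few very long trajectories. In this section, we exclude them for networks of identical agents, and we also remove the margin $\varepsilon$ and the horizon $T$.

**Definition 3 (Mean-Field Network).** Let $I$ be a compact interval of positive length $|I|$, let $\mathcal U$ be a box, and let $g:I\times I\times\mathcal U\to I$ be continuous and nondecreasing. Fix compact intervals $I_0\subseteq I_s\subseteq I$. The *mean-field network* $\mathfrak S_n$ has $\mathcal X=I^n$, $\mathcal X_0=I_0^n$, $\mathcal S=I_s^n$, and

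$$f_j(x,u)=g(x_j,\mu(x),u),\qquad j\in[1;n].$$

This structure describes the true system. As in Definition 2, it is not known to the designer.

### 4.1 Consistent Networks

The key observation is that the agents never overtake one another, so each trajectory explores only one ordering of them. For a permutation $\sigma$ of $[1;n]$, let

$$C_\sigma=\{x\in\mathbb R^n\mid x_{\sigma(1)}\le\dots\le x_{\sigma(n)}\}.$$

For $x\in\mathbb R^n$, define points $x^{\downarrow\sigma}\le x\le x^{\uparrow\sigma}$ of $C_\sigma$ by

$$x^{\uparrow\sigma}_{\sigma(i)}=\max_{i'\le i}x_{\sigma(i')},\qquad x^{\downarrow\sigma}_{\sigma(i)}=\min_{i'\ge i}x_{\sigma(i')}.$$

Given $N$ trajectories, choose $\sigma_r$ so that the $r$-th one starts in $C_{\sigma_r}$, and put

$$\overline\mu(x)=\min_{r\in[1;N]}\mu(x^{\uparrow\sigma_r}),\qquad\underline\mu(x)=\max_{r\in[1;N]}\mu(x^{\downarrow\sigma_r}).$$

Both functions are nondecreasing and $1$-Lipschitz. Both satisfy $\psi(c\mathbf 1+dx)=c+d\psi(x)$ for $c\in\mathbb R$ and $d\ge0$. Moreover,

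$$\min_jx_j\le\underline\mu(x)\le\mu(x)\le\overline\mu(x)\le\max_jx_j.\tag{3}$$

**Lemma 1 (Consistent networks).** *For every $\xi\in[0,1]^n$, the map*

$$f^\xi_j(x,u)=g\big(x_j,\ \xi_j\overline\mu(x)+(1-\xi_j)\underline\mu(x),\ u\big)\tag{4}$$

*is consistent with the data. If $g$ is $L$-Lipschitz, so is $f^\xi$.*

**Proof:** The map is well defined by (3). Continuity, monotonicity and the Lipschitz bound follow from those of $g$, $\overline\mu$ and $\underline\mu$. Since $x_i\le x_j$ implies $f_i(x,u)\le f_j(x,u)$, the $r$-th trajectory stays in $C_{\sigma_r}$ under any input. On that set $x^{\uparrow\sigma_r}=x^{\downarrow\sigma_r}=x$. Hence (3) gives $\overline\mu=\underline\mu=\mu$ there, and $f^\xi=f$ on $\mathcal D$. $\blacksquare$

### 4.2 Two Trajectories or Exponentially Many

The corner trajectories of $\mathfrak S_n$ are multiples of $\mathbf 1$ and follow the scalar recursion $y^+=g(y,y,u)$. Open-loop safety therefore does not depend on $n$. It turns out to decide between two extremes.

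**Theorem 2 (Dichotomy).** *For every mean-field network, exactly one of the following statements holds.*

1. *(Two trajectories) For every $n$, the system $\mathfrak S_n$ is open-loop safe and $N^*(\mathfrak S_n)\le2$.*
2. *(Exponentially many) No $\mathfrak S_n$ is open-loop safe, and there is $c>0$ such that $N^*(\mathfrak S_n)\ge2^{\lfloor cn\rfloor-1}$ for every $n$.*

*If $g$ is $L$-Lipschitz, the lower bound also holds for $L$-informative data.*

**Proof:** See Appendix B. $\blacksquare$

In part 1, the data are the two infinite corner trajectories under a safe input. We do not claim that this input always comes from a monotone feedback law.

### 4.3 The Exact Rate for a Linear Network

Let $I=[-R,R]$, $I_0=[0,1]$ and $I_0\subseteq I_s\subset\,]-R,R[$. Given a gain $\lambda\ge0$, a step size $\tau\in(0,1]$ and a scalar input set $\mathcal U\supseteq[-\lambda,1]$, consider

$$x_j^+=\operatorname{sat}\big(x_j+\tau(-x_j+\lambda\mu(x)+u)\big),\tag{5}$$

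where $\operatorname{sat}$ is the projection onto $I$. With the model in hand, control is easy: the feedback $u=\frac12-\lambda\mu(x)$ contracts $\mathcal X_0$ toward its center.

**Theorem 3 (Exact trajectory complexity).** *For the network (5), the following statements hold.*

1. *If $\lambda\le1$, there is a T-CBC built from two trajectories.*
2. *If $\lambda>1$, there is no T-CBC, and as $n\to\infty$,*
$$\ln N^*(\mathfrak S_n)=nE(\lambda)+O(\sqrt n\ln n),\qquad E(\lambda)=\ln\lambda-(1-\ln2)\Big(1-\frac1\lambda\Big)>0.$$
*The implied constant depends only on $\lambda$.*

*The lower bound in part 2 holds for $L$-informative data with $L=1+\tau\lambda$. The upper bound is attained by one-step trajectories under constant feedback laws, and these data determine one controller that is safe for every consistent map.*

**Proof:** See Appendix D. $\blacksquare$

The proof reduces informativity to a geometric problem. Say that $Z\subseteq[0,1]^n$ *brackets the cube with gap $\Delta$* if every $x\in[0,1]^n$ satisfies $z'\le x\le z$ and $\mu(z-z')\le\Delta$ for some $z,z'\in Z$. Appendix C shows that $E(\lambda)$ is the exponential growth rate of the smallest such set for $\Delta=1/\lambda$.

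**Remark 1 (Scope of the bounds).**

1. (*Notion of success*) Below the lower bounds, some consistent system has an initial state from which no input sequence is safe. Controllers with memory and online learning therefore do not help.
2. (*Choice of parameters*) The rate $E(\lambda)$ does not depend on the step size, the size of the safe box, or additional input authority.
3. (*Prior knowledge*) The bounds do not apply to a designer who also knows that the system is linear or invariant under permutations. The maps (4) need have neither property.

**Remark 2 (Comparison with the literature).**

1. (*One-sided constraints*) If the unsafe set is upper closed, the least element of $\mathcal U$ is always a best input; see [6, Theorem 5]. Controlled safety and open-loop safety then coincide. Our bounds show that the data efficiency reported in [1, 9] cannot extend to a complete method for two-sided constraints.
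2. (*Instance-wise bounds*) The bounds in [10] are worst-case over all monotone functions and concern approximation or integration. Theorem 2 applies to each individual network and concerns a single yes-or-no property.

## 5 Examples

**Example 1 (Crossing the threshold).** Consider (5) with $n=1000$. For $\lambda=1$, two trajectories suffice. For $\lambda=1.1$, suppose that $N<2^{44}$. Inequality (8) in Appendix B, with $k=45$, gives $\xi\in\{0,1\}^n$ with $\overline\mu(\xi)-\underline\mu(\xi)\ge0.91>1/\lambda$. This violates the necessary condition (11) in Appendix D. Hence at least $2^{44}$ trajectories are needed. As $n\to\infty$, the complexity grows like $(1.069\ldots)^n$ for $\lambda=1.1$ and like $(1.715\ldots)^n$ for $\lambda=2$, up to subexponential factors.

**Example 2 (Weak influence and few inputs are both needed).** Let $\mathcal X=[-2,2]^n$, $\mathcal X_0=\mathcal S=[0,1]^n$ and $\mathcal U=[-1,0]^m$; an affine change of variables gives the normalization in Assumption 3. Consider

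$$\text{(a)}\quad x_j^+=\operatorname{sat}(2x_1+u),\qquad\qquad\text{(b)}\quad x_j^+=\operatorname{sat}(2x_j+u_j).$$

System (a) has one input but large $\gamma$. System (b) has no coupling but $m=n$. In both, the corner trajectories differ by $2$ in every coordinate after one step, so every open-loop input fails by at least $\frac12$ in every coordinate.

For (a), use $u=0$ if $x_1\le\frac12$ and $u=-1$ otherwise. Record one transition from the least and greatest corners of each half of $\mathcal S$, under the input for that half. By monotonicity, these four transitions prove that $\mathcal S$ is invariant. For (b), do the same for each coordinate, with the other inputs at their least or greatest values. This takes at most $4n$ transitions. Thus neither hypothesis can be dropped from the last assertion of Corollary 1.

## 6 Conclusion

With box constraints, T-CBCs certify only systems that are open-loop safe. For monotone mean-field networks, no method based on monotonicity and a Lipschitz bound can do more with subexponentially many trajectories. For a saturated linear network, we found the exact exponential price of doing more. The exact rate for nonlinear networks remains open, as does the question of which additional prior knowledge is the weakest that restores a polynomial bound.

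## APPENDIX

### A. Proof of Theorem 1

We may assume $k\le n$, since the claim is otherwise trivial. We construct a consistent system in which a random half of the coordinates follows the upper corner trajectory and the other half follows the lower one.

*Extreme consistent maps.* For $p,q\in\mathcal X\times\mathcal U$, let $d(p,q)=\max_i\max\{p_i-q_i,0\}$. The componentwise maximum $p\vee q$ satisfies $f(p)\le f(p\vee q)$ and $\|p\vee q-q\|_\infty=d(p,q)$. Hence

$$f_j(p)\le f_j(q)+L\,d(p,q).\tag{6}$$

We use the standard extreme monotone Lipschitz interpolants [14]:

$$\overline f_j(p)=\min\Big\{1,\inf_{q\in\mathcal D}\big[f_j(q)+L\,d(p,q)\big]\Big\},\qquad\underline f_j(p)=\max\Big\{0,\sup_{q\in\mathcal D}\big[f_j(q)-L\,d(q,p)\big]\Big\}.$$

They are nondecreasing and $L$-Lipschitz. By (6), they take values in $[0,1]$ and equal $f_j$ on $\mathcal D$.

*Splitting the coordinates.* Let $G\subset\mathcal U$ be a grid of $\lceil1/\delta\rceil^m$ points such that every input is within distance $\delta$ of $G$. Let $c$ range over the least corners of the $M$ cubes. For every input sequence in $G^T$ and every $t\in[0;T]$, use the corner trajectories of the true system to form

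- the *upper vectors* $h(t)-c$ and $h(t)-\overline x$;
- the *lower vectors* $c-\ell(t)$ and $\underline x-\ell(t)$.

For each vector, fix a *leading set* of $k$ indices carrying its $k$ largest entries. The number of vectors is at most the right side of (2). A uniformly random set $J\subseteq[1;n]$ misses a given $k$-element set with probability $2^{-k}$, and so does its complement. We can therefore fix $J$ such that $J$ meets the leading set of every upper vector and $[1;n]\setminus J$ meets that of every lower vector.

Let $\tilde f_j=\overline f_j$ for $j\in J$ and $\tilde f_j=\underline f_j$ otherwise. Let $x(0)\in\mathcal X_0$ agree with $h_0$ on $J$ and with $\ell_0$ elsewhere. By $L$-informativity, some input $u$ keeps the trajectory $x(t)$ of $\tilde f$ in $\mathcal S$. Choose $\hat u(t)\in G$ within $\delta$ of $u(t)$, and let $\ell,h$ be the corner trajectories of $f$ under $\hat u$.

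*Tracking the corners.* We claim that, for $t\in[0;T]$,

$$h_j(t)\le x_j(t)+\varepsilon_t\quad(j\in J),\qquad\ell_j(t)\ge x_j(t)-\varepsilon_t\quad(j\notin J).\tag{7}$$

This holds at $t=0$. Assume it at some $t<T$, and omit the argument $t$. Fix $j\in J$ and $(z,v)\in\mathcal D$, and put $e=d((x,u),(z,v))$. By (7),

$$h_i-z_i\le e+\varepsilon_t\qquad\text{for all }i\in J.$$

Choose a cube with $c\le z\le c+\delta\mathbf 1$, and an index $i_0\in J$ in the leading set of $h-c$. Every $i$ outside this leading set satisfies

$$h_i-z_i\le h_i-c_i\le h_{i_0}-c_{i_0}\le h_{i_0}-z_{i_0}+\delta\le e+\varepsilon_t+\delta .$$

So at most $k$ indices have $h_i-z_i>e+\varepsilon_t+\delta$, and $j$ is not among them. Let $h'$ be $h$ with these coordinates replaced by $0$. Then $d((h',\hat u),(z,v))\le e+\varepsilon_t+\delta$. Assumption 3 and (6) give

$$h_j(t+1)\le f_j(h',\hat u)+k\gamma\le f_j(z,v)+Le+\big(L\varepsilon_t+L\delta+k\gamma\big).$$

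The bracket equals $\varepsilon_{t+1}$. Taking the infimum over $\mathcal D$ and using $h_j(t+1)\le1$, we obtain

$$h_j(t+1)\le\overline f_j(x,u)+\varepsilon_{t+1}=x_j(t+1)+\varepsilon_{t+1}.$$

For $j\notin J$, the argument is symmetric: take $e=d((z,v),(x,u))$, use the leading set of $c-\ell$, and replace the exceptional coordinates of $\ell$ by $1$. This proves (7).

*Conclusion.* Since $x(t)\in\mathcal S$, (7) gives $h_j(t)-\overline x_j\le\varepsilon_t$ for $j\in J$. The set $J$ meets the leading set of $h(t)-\overline x$, so this bound holds for every index outside that leading set. In the same way, $\underline x_j-\ell_j(t)\le\varepsilon_t$ for all but at most $k$ indices. $\blacksquare$

### B. Proof of Theorem 2

Suppose that the network is open-loop safe, and record the two corner trajectories under a safe input. Every consistent map has the same corner trajectories under this input, so it is open-loop safe as well. This proves part 1. Assume from now on that the network is not open-loop safe.

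*A uniform margin.* For $\eta\ge0$, an *$\eta$-solution* is an infinite sequence $(y(t),z(t),p(t),q(t),u(t))$ in $I_s^2\times I^2\times\mathcal U$ with $y(0)=\min I_0$, $z(0)=\max I_0$, and

$$y^+=g(y,p,u),\qquad z^+=g(z,q,u),\qquad|p-y|\le\eta,\qquad|q-z|\le\eta$$

at every time. The sets of $\eta$-solutions are nested and compact in the product topology. Their intersection over $\eta>0$ is the set of $0$-solutions, which is empty by assumption. Hence there is $\eta>0$, independent of $n$, with no $\eta$-solution. Put $c=\min\{1,\eta/|I|\}$.

*An unexplored pattern.* Let $k\le n$ be any integer with $2N<2^k$, and draw $\xi$ uniformly from $\{0,1\}^n$. For each $r$, consider two events: $\xi$ is $0$ at all of the first $k$ indices listed by $\sigma_r$, and $\xi$ is $1$ at all of the last $k$. Each has probability $2^{-k}$, so some $\xi$ avoids all $2N$ events. This $\xi$ takes both values. Each $\xi^{\uparrow\sigma_r}$ has fewer than $k$ zeros, and each $\xi^{\downarrow\sigma_r}$ has fewer than $k$ ones. Therefore

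$$\overline\mu(\xi)\ge1-k/n,\qquad\underline\mu(\xi)\le k/n.\tag{8}$$

*An unsafe consistent system.* Suppose that $N<2^{k-1}$ for $k=\lfloor cn\rfloor$, and take $\xi$ as above. Start $f^\xi$ with $x_j(0)=\max I_0$ where $\xi_j=1$, and $x_j(0)=\min I_0$ elsewhere. By (3), (4) and monotonicity of $g$, under any input the state keeps the form $x=y\mathbf 1+(z-y)\xi$ with $y\le z$, and

$$y^+=g(y,\underline\mu(x),u),\qquad z^+=g(z,\overline\mu(x),u).$$

By (8), both $|\underline\mu(x)-y|$ and $|\overline\mu(x)-z|$ are at most $k|I|/n\le\eta$. A safe input would thus produce an $\eta$-solution. So $f^\xi$ is not controlled safe, and Lemma 1 gives part 2 and the final assertion. $\blacksquare$

### C. Bracketing the Cube

Bracketing is a two-sided, real-valued relative of asymmetric covering [15, 16]. The lower bound below is modeled on the dual bound of rate–distortion theory [17], and the upper bound uses the usual random covering argument. Fix $\lambda>1$ and put $s=2\lambda-2+2\ln2$, so that

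$$E(\lambda)=\ln(2\lambda)-\frac{s}{2\lambda}.\tag{9}$$

**Lemma 2 (Lower bound).** *If a finite set $Z$ brackets the cube with gap $\Delta$, then $\ln|Z|\ge n(\ln(2\lambda)-s\Delta/2)$.*

**Proof:** Let $\theta=(\ln2)/s<\frac12$, and let $p$ be the projection of $[0,1]$ onto $[\theta,1-\theta]$. Let $\nu$ be the measure on $[0,1]$ with density $s$ and an additional atom of mass $1-\ln2$ at each endpoint. Its total mass is $2\lambda$, and $\nu([0,\theta])=1$. Direct integration gives

$$\int_{[0,z]}e^{-s(z-p(y))}\,d\nu(y)=\begin{cases}e^{w}(1-w),\quad w=s(\theta-z),&0\le z\le\theta,\\[2pt] 1,&\theta\le z\le1-\theta,\\[2pt] e^{-w}(1+w),\quad w=s(z-1+\theta),&1-\theta\le z<1,\\[2pt] \tfrac12\big(1+\ln2+(1-\ln2)\big),&z=1.\end{cases}$$

Every value is at most $1$. By the symmetry $y\mapsto1-y$, we also have $\int_{[z,1]}e^{-s(p(y)-z)}d\nu(y)\le1$.

Draw $\xi_1,\dots,\xi_n$ independently from $\nu/(2\lambda)$. For $z\in Z$, define

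$$A_z=1_{\{\xi\le z\}}\,e^{-s\sum_j(z_j-p(\xi_j))},\qquad B_z=1_{\{\xi\ge z\}}\,e^{-s\sum_j(p(\xi_j)-z_j)}.$$

By independence, each has expectation at most $(2\lambda)^{-n}$. Fix $\xi$ with $\sum_{z\in Z}(A_z+B_z)\le2|Z|(2\lambda)^{-n}$, and let $z'\le\xi\le z$ be its bracket. Then

$$e^{-sn\Delta/2}\le e^{-sn\mu(z-z')/2}=\sqrt{A_zB_{z'}}\le\tfrac12(A_z+B_{z'})\le|Z|(2\lambda)^{-n}.\qquad\blacksquare$$

Let $K=\lceil\sqrt n\,\rceil$ and $\Gamma=\{0,\frac1K,\dots,1\}^n$. Rounding all coordinates up, or all down, to $\Gamma$ preserves membership in $C_\sigma$. A point of $C_\sigma\cap\Gamma$ is determined by the number of its coordinates at each of the first $K$ levels, so

$$|C_\sigma\cap\Gamma|\le(n+1)^K.\tag{10}$$

**Lemma 3 (Upper bound).** *For large $n$, some set $Z$ with $\ln|Z|\le nE(\lambda)+O(\sqrt n\ln n)$ brackets the cube with gap $1/\lambda$.*

**Proof:** Put $q=\lfloor n(\frac1{2\lambda}-\frac1K)\rfloor$, so that $0<2q<n$ for large $n$. A *ranking* is a bijection $\rho:[1;n]\to[1;n]$. Say that a permutation $\sigma$ *fits* $\rho$ if

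$$\rho(\sigma(i))\le i+q\qquad\text{for all }i\le n-2q.$$

When $\sigma(1),\sigma(2),\dots$ are chosen in turn, each of the first $n-2q$ has exactly $q+1$ admissible values. A uniformly random $\sigma$ therefore fits $\rho$ with probability

$$P=\frac{(q+1)^{n-2q}\,(2q)!}{n!}.$$

Draw $\lceil n^2/P\rceil$ permutations independently. The probability that some ranking is fitted by none of them is at most $n!\,e^{-n^2}<1$. Fix a family $\Sigma$ of at most this size that contains a fitting permutation for every ranking. Put

$$Z^+=\bigcup_{\sigma\in\Sigma}(C_\sigma\cap\Gamma),\qquad Z=Z^+\cup(\mathbf 1-Z^+).$$

With $\omega=2q/n=1/\lambda+O(n^{-1/2})$, Stirling's formula gives

$$\ln(1/P)=n\big[-\ln\omega-(1-\ln2)(1-\omega)\big]+O(\ln n)=nE(\lambda)+O(\sqrt n).$$

Together with (10), this bounds $|Z|$ as claimed.

Now let $x\in[0,1]^n$. Rank its coordinates in increasing order, take a fitting $\sigma\in\Sigma$, and put $z=x^{\uparrow\sigma}$. Fix a level $y\in[0,1]$ that is not a coordinate of $x$, and let $k=|\{j\mid x_j<y\}|$. The first $\min\{k-q,n-2q\}$ indices listed by $\sigma$, if there are any, all have rank at most $k$. Hence $z_j<y$ at these indices, and

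$$|\{j\mid x_j<y<z_j\}|\le F(k):=\begin{cases}k,&k\le q,\\ q,&q\le k\le n-q,\\ k-n+2q,&k\ge n-q.\end{cases}$$

Apply the same construction to $\mathbf 1-x$, with a fitting $\sigma'\in\Sigma$. The point $z'=\mathbf 1-(\mathbf 1-x)^{\uparrow\sigma'}$ satisfies $z'\le x$ and $|\{j\mid z'_j<y<x_j\}|\le F(n-k)$.

For every $k$, we have $F(k)+F(n-k)=2q$. Integrating over $y$ gives $\sum_j(z_j-z'_j)\le2q$. Rounding $z$ up and $z'$ down to $\Gamma$ yields a bracket in $Z$ with gap at most $2q/n+2/K\le1/\lambda$. $\blacksquare$

### D. Proof of Theorem 3

Regarding part 1, use the constant feedback $0$ from the initial states $\mathbf 1$ and $0$. The trajectories are $\tilde x_1(t)=(1-\tau+\tau\lambda)^t\mathbf 1\le\mathbf 1$ and $\tilde x_2(t)=0$. Thus $\mathbb P_1(x)\le1$ if $x\le\mathbf 1$, and $\mathbb Q_2(x)=0$ if $x\ge0$. Each function equals $\alpha$ otherwise. It follows that $\mathbb B=\mathbb P_1+\mathbb Q_2-1$ is a T-CBC, with $\Pi(x)=\{0\}$.

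Regarding part 2, note that a successor in $\mathcal S$ is never saturated. While both corner trajectories remain in $\mathcal S$, their difference is $(1-\tau+\tau\lambda)^t\mathbf 1$, which is unbounded. So the system is not open-loop safe, and Proposition 1 excludes a T-CBC. Positivity of $E(\lambda)$ follows from $\ln\lambda\ge1-1/\lambda$.

*Lower bound.* The function $g$ in (5) is $L$-Lipschitz with $L=1+\tau\lambda$. Suppose that $N$ trajectories are $L$-informative. We claim that

$$\Delta(\xi):=\overline\mu(\xi)-\underline\mu(\xi)\le1/\lambda\qquad\text{for every }\xi\in[0,1]^n.\tag{11}$$

By Lemma 1, some input keeps the trajectory of $f^\xi$ from $x(0)=\xi$ in $\mathcal S$. Along this trajectory the saturation is inactive. If $x=c\mathbf 1+d\xi$ with $d\ge0$, then (4) gives

$$x_j^+=(1-\tau)(c+d\xi_j)+\tau\big(\lambda\,[\,c+d\,\underline\mu(\xi)+d\,\xi_j\Delta(\xi)\,]+u\big).$$

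Hence $x(t)=c_t\mathbf 1+d_t\xi$, where $d_t=(1-\tau+\tau\lambda\Delta(\xi))^t$ does not depend on the input. By (3),

$$\max_jx_j(t)-\min_jx_j(t)\ge d_t\,\Delta(\xi).$$

The left side is bounded because $x(t)\in\mathcal S$. This forces (11).

Let $Z=\bigcup_{r=1}^N(C_{\sigma_r}\cap\Gamma)$. Given $\xi$, round up the point $\xi^{\uparrow\sigma_r}$ that attains $\overline\mu(\xi)$, and round down the point that attains $\underline\mu(\xi)$. By (11), the set $Z$ brackets the cube with gap $1/\lambda+2/K$. Lemma 2, (9) and (10) now give

$$\ln N\ge nE(\lambda)-\frac{sn}K-K\ln(n+1)=nE(\lambda)-O(\sqrt n\ln n).$$

*Upper bound.* Take $Z$ from Lemma 3. From each $z\in Z$, record two one-step trajectories, with inputs in $[-\lambda,1]$:

$$f\big(z,-\lambda\mu(z)\big)=(1-\tau)z\ge0,\qquad f\big(z,1-\lambda\mu(z)\big)=(1-\tau)z+\tau\mathbf 1\le\mathbf 1.$$

For $x\in[0,1]^n$, choose a bracket $z'\le x\le z$ in $Z$ with $\mu(z-z')\le1/\lambda$, and set $\pi(x)=-\lambda\mu(z')$. The bound on the gap gives $\pi(x)\le1-\lambda\mu(z)$. Every consistent map $\tilde f$ therefore satisfies

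$$0\le\tilde f\big(z',-\lambda\mu(z')\big)\le\tilde f(x,\pi(x))\le\tilde f\big(z,1-\lambda\mu(z)\big)\le\mathbf 1.$$

Thus $\pi$ keeps $\mathcal X_0=[0,1]^n\subseteq\mathcal S$ invariant for every consistent map. Hence $N^*(\mathfrak S_n)\le2|Z|$, which matches the lower bound. $\blacksquare$
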